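\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sch}{\operatorname{Sch}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Zero-sum Stackelberg differential games of linear regime-switching systems with convex constraints and nonquadratic criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a zero-sum Stackelberg game for a linear regime-switching diffusion in any dimension. Both players may control the diffusion and may face closed convex constraints. The curvature of the criterion is assumed to lie between two possibly indefinite quadratic forms. The lower form must be uniformly convex for the follower, and the upper form uniformly concave for the leader. For an irreducible chain with at least two regimes, concavity is needed only after minimization over the follower's unconstrained components, and only from one initial regime. We prove that the equilibrium exists, is unique and subgame perfect, and has a state feedback representation. The value function has a Lipschitz gradient and is the unique almost everywhere solution of a system of Isaacs equations, in a class defined by two Riccati systems. In the unconstrained linear-quadratic case, this removes the Riccati solvability hypothesis from the main theorem of Wu, Li, Xiong and Zhang, weakens their concavity hypothesis for such chains, and proves their conjecture. An example shows that, under the weaker hypothesis, the condition on the chain cannot be dropped.
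\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 91A15, 91A65, 49N10, 93E20.

\noindent\textbf{Keywords:} Zero-sum Stackelberg games, regime switching, control constraints, Isaacs equations, Riccati equations

\section{Introduction}
Stochastic linear-quadratic (SLQ) control with indefinite weights goes back to Chen, Li and Zhou \cite{CLZ}. Sun, Li and Yong \cite{SLY} showed that uniform convexity of the cost is equivalent to strongly regular solvability of the Riccati equation. Zhang, Li and Xiong \cite{ZLX} proved the analogue for the coupled differential Riccati equations (CDREs) of regime-switching systems. For zero-sum games, the Riccati equation was solved under uniform convexity-concavity by Sun \cite{Sun}, and with regime switching by Wu, Li and Zhang \cite{WLZ}. Zhang and Xu \cite{ZX} treated a class of games with random coefficients.

A general framework for leader-follower SLQ games is due to Yong \cite{Yong}. Sun, Wang and Wen \cite{SWW} solved the zero-sum game without switching. They constructed the equilibrium through an auxiliary process when the leader's payoff is uniformly concave after the follower's reply. They obtained a state feedback under the stronger convexity-concavity condition. Wu, Li, Xiong and Zhang \cite{WLXZ} added regime switching. Their main result, Theorem 4.4, gives the equilibrium and the value under uniform convexity-concavity, provided that the leader's CDREs are solvable. They gave a solvability criterion in dimension one and stated a conjecture that would settle the general case.

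Less is known for games with constraints or nonquadratic criteria. The Riccati method of Hu and Zhou \cite{HZ} uses a scalar state and conic constraints. Tang, Li and Xiong \cite{TLX} treat cone-constrained quadratic games under uniform convexity-concavity. You \cite{You} studied feedback synthesis for deterministic nonquadratic games. Guo, Hu and Zhang \cite{GHZ} obtained Lipschitz feedbacks for linear-convex control with uncontrolled diffusion. The viscosity theory of Fleming and Souganidis \cite{FS} concerns values defined by nonanticipative strategies, whereas a Stackelberg leader announces an entire control process.

This paper improves \cite[Theorem 4.4]{WLXZ} in three respects. Throughout, the state equation is linear, the curvature of the criterion lies between two quadratic forms, and the lower form is uniformly convex for the follower; see (H1)--(H3).
\begin{itemize}
\item \emph{The concavity hypothesis is weaker.} Suppose that the chain is irreducible with at least two regimes. We show that concavity of the upper form after the follower's reply passes from one initial regime at time $0$ to all later times and regimes (Lemma \ref{lem-prop}). The reason is that the follower cannot prepare for a deviation triggered by a rare jump. Hence (H4) of \cite{WLXZ} can be replaced by (H4$'$) below, under which a saddle point need not exist. Propagation can fail for a reducible chain (Example \ref{ex2}).
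\item \emph{Convex constraints and nonquadratic criteria are allowed.} Under (H4) or (H4$'$), with data that depend on time and regime, we obtain a unique, subgame perfect equilibrium in state feedback form. We characterize the value by Isaacs equations (Theorem \ref{thm-main}, the main result). The dimension is arbitrary, and the diffusion may be controlled and degenerate.
\item \emph{No solvability hypothesis is needed.} In the setting of \cite{WLXZ}, including random inhomogeneous terms, (H4) or (H4$'$) implies that the leader's CDREs are solvable and that the conjecture holds (Theorem \ref{thm-LQ}).
\end{itemize}

Several ingredients come from earlier work. The identity $\Sigma=\Pi-P$ between the three Riccati solutions was found in \cite{SWW} for one regime. Under (H4), solvability of the leader's CDREs follows by combining this identity with \cite{WLZ}, so we do not regard that case as new. Continuation of game Riccati equations is used in \cite{Sun,WLZ}. Two-sided curvature bounds and almost everywhere Bellman equations are classical in control \cite{Krylov}. The gradient of the value serves as a decoupling field in the sense of \cite{MWZZ}. We recover the martingale integrand from a Brownian increment as in the numerical scheme of \cite{BT}.

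Section \ref{sec2} formulates the game. Sections \ref{sec3} and \ref{sec4} treat the follower and the leader. Section \ref{sec5} solves the Isaacs and Riccati equations, and Section \ref{sec6} gives two examples.

\section{Preliminaries and model formulation}\label{sec2}
Let $W$ be a one-dimensional Brownian motion and $\alpha$ an independent Markov chain on $\cS=\{1,\dots,L\}$. The generator $\lambda(s)=[\lambda_{jk}(s)]$ is Borel, with $|\lambda_{jj}|\le\Lambda$. For an initial pair $(t,j)\in[0,T)\times\cS$, we work on the canonical space of $(W,\alpha)$ on $[t,T]$, with $W(t)=0$, $\alpha(t)=j$ and the augmented natural filtration $\mathbb F$. Let $\widetilde N$ be the vector of compensated counting processes of jumps into each regime. We write $\E_s=\E[\,\cdot\mid\mathcal F_s]$, and $\|\cdot\|$ for the norm of the space $L^2_{\mathbb F}$ of square-integrable progressive processes. The letter $\kappa$ denotes constants that do not depend on the initial data.

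For a symmetric matrix $H$, put $H[z]=\ip{Hz}{z}$. For a matrix function, $H\gg0$ means that $H\ge cI$ a.e.\ for some $c>0$, and $H\ll0$ means $-H\gg0$. For a real function $f$ on a Euclidean space, we write
\[
H^-\preceq f\preceq H^+\quad\text{if $f-H^-[\cdot]$ is convex and $f-H^+[\cdot]$ is concave.}
\]
Such an $f$ has a Lipschitz gradient, and $2H^-\le\nabla^2f\le2H^+$ a.e.

The follower chooses $u_1$ with values in $\R^{m_1}$, and the leader chooses $u_2$ with values in $\R^{m_2}$. Write $u=(u_1,u_2)$, $B=(B_1,B_2)$ and $D=(D_1,D_2)$. The state $X$ in $\R^n$ and the criterion are given by
\begin{align}
&dX=(AX+Bu+b)\,ds+(CX+Du+\sigma)\,dW,\qquad X(t)=x,\label{state}\\
&J(t,x,j;u)=\E\Big[\int_t^T\ell(s,\alpha(s),X(s),u(s))\,ds+g(\alpha(T),X(T))\Big].\label{cost}
\end{align}
Coefficients are evaluated at $(s,\alpha(s))$. A control $u_k\in L^2_{\mathbb F}$ is admissible if $u_k(s)\in U_k(\alpha(s))$ a.e., where the sets $U_k(j)$ are nonempty, closed and convex. We fix $m_0\in\{0,\dots,m_1\}$ such that $U_1(j)=\R^{m_0}\times U_1'(j)$ for all $j$. Thus the first $m_0$ components of $u_1$ are free, and $m_0=0$ is always allowed. We identify $\R^{m_0}$ with $\R^{m_0}\times\{0\}\subset\R^{m_1}$.

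\begin{definition}
An admissible pair $u^*$ is a \emph{Stackelberg equilibrium} for $(t,x,j)$ if
\[
\inf_{u_1}J(t,x,j;u_1,u_2^*)=J(t,x,j;u^*)=\sup_{u_2}\inf_{u_1}J(t,x,j;u_1,u_2)=:V(t,x,j).
\]
It is \emph{subgame perfect} if, for each $r\in[t,T)$ and almost every history up to $r$, its continuation is a Stackelberg equilibrium for $(r,X^*(r),\alpha(r))$. We set $V(T,x,j)=g(j,x)$.
\end{definition}

\textbf{(H1)} $A,B,C,D,b,\sigma$ are bounded Borel functions of $(s,j)$.

\textbf{(H2)} The function $\ell$ is Borel. There are bounded Borel symmetric matrices
\[
\mathbf Q^\pm(s,j)=\begin{pmatrix}Q^\pm&(S^\pm)^\top\\ S^\pm&R^\pm\end{pmatrix}\quad\text{and}\quad M^\pm(j)
\]
such that $\mathbf Q^-\preceq\ell(s,j,\cdot)\preceq\mathbf Q^+$ and $M^-\preceq g(j,\cdot)\preceq M^+$. Both $\ell(s,j,0)$ and $\nabla\ell(s,j,0)$ are bounded.

Let $J^\pm$ be the criterion with $b=\sigma=0$, $\ell=\mathbf Q^\pm[\cdot]$ and $g=M^\pm[\cdot]$. Its controls are always \emph{unconstrained}. Then $J^-\le J^+$. Since $X$ is affine in $(x,u)$,
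\begin{equation}\label{sandwich}
J-J^-\text{ is convex and }J-J^+\text{ is concave in }(x,u).
\end{equation}
The \emph{upper game} is the game $J^+$ in which the follower uses only the free components. Its reduced form is
\[
\widehat J_{t,j}(v)=\inf\big\{J^+(t,0,j;w,v):\ w\in L^2_{\mathbb F}(t,T;\R^{m_0})\big\},\qquad v\in L^2_{\mathbb F}(t,T;\R^{m_2}).
\]
In the following assumptions, $\delta>0$ is a constant.

\textbf{(H3)} $J^-(0,0,i;u_1,0)\ge\delta\|u_1\|^2$ for all $u_1$ and all $i\in\cS$.

\textbf{(H4)} $J^+(0,0,i;0,v)\le-\delta\|v\|^2$ for all $v$ and all $i\in\cS$.

\textbf{(H4$'$)} $L\ge2$, $\lambda(s)$ is irreducible for a.e.\ $s$, and for \emph{one} $i\in\cS$ we have $\widehat J_{0,i}(v)\le-\delta\|v\|^2$ for all $v$.

We say that \textbf{(H)} holds if (H1)--(H3) and at least one of (H4), (H4$'$) hold. For a quadratic criterion with $J^-=J^+$, (H3) and (H4) are the assumptions of \cite{WLXZ}. If the chain is as in (H4$'$), then (H4) implies (H4$'$), by taking $w=0$.

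For a control $u$, let $(Y,Z,\Gamma)$ be the square-integrable solution of
\begin{equation}\label{adjoint}
dY=-(A^\top Y+C^\top Z+\nabla_x\ell)\,ds+Z\,dW+\Gamma\cdot d\widetilde N,\qquad Y(T)=\nabla g(\alpha(T),X(T)).
\end{equation}
The functional $J$ has a Lipschitz gradient in $(x,u)$, and It\^o's formula gives
\begin{equation}\label{gradient}
\nabla_xJ=Y(t),\qquad \nabla_uJ=\nabla_u\ell+B^\top Y+D^\top Z.
\end{equation}

The next lemma will be applied both to $J$ and to finite-dimensional games.

\begin{lemma}\label{lem-abs}
Let $\mathcal C_k$ be a nonempty closed convex subset of a Hilbert space $\mathbb H_k$, $k=1,2$. Let $K:\mathbb H_2\to\mathbb H_1$ be bounded and linear, with $\mathcal C_1+K\mathbb H_2=\mathcal C_1$. Let $\Phi:\mathbb H_1\times\mathbb H_2\to\R$ have a Lipschitz gradient. Suppose that, for some $c>0$ and every $u$,
\[
w\mapsto\Phi(u+(w,0))-c|w|^2\ \text{is convex},\qquad v\mapsto\Phi(u+(Kv,v))+c|v|^2\ \text{is concave}.
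\]
Then $\Phi$ has a unique Stackelberg equilibrium $u^*$ on $\mathcal C_1\times\mathcal C_2$. It is the only point $u$ of this set such that
\begin{equation}\label{VI}
\ip{\nabla_1\Phi(u)}{w-u_1}\ge0\ge\ip{\nabla_2\Phi(u)}{v-u_2}\qquad\text{for all }(w,v)\in\mathcal C_1\times\mathcal C_2.
\end{equation}
If $u\in\mathcal C_1\times\mathcal C_2$ satisfies \eqref{VI} with $\nabla\Phi(u)+e$ in place of $\nabla\Phi(u)$, then
\begin{equation}\label{stab}
|u-u^*|\le\kappa|e|,
\end{equation}
where $\kappa$ depends only on $c$ and $\|K\|$. In particular, $|u-u^*|\le\kappa|\nabla\Phi(u)|$ on $\mathcal C_1\times\mathcal C_2$.
\end{lemma}

\begin{proof}
Put $\widetilde\Phi(w,v)=\Phi(w+Kv,v)$. This change of variables is a bijection of $\mathcal C_1\times\mathcal C_2$ and preserves Stackelberg equilibria. The map $(\nabla_w\widetilde\Phi,-\nabla_v\widetilde\Phi)$ is Lipschitz and strongly monotone with constant $2c$. A small projected gradient step is therefore a contraction. Its fixed point is the unique solution of \eqref{VI} for $\widetilde\Phi$, and it is a saddle point of $\widetilde\Phi$, hence a Stackelberg equilibrium. There is no other equilibrium, since $\min_w\widetilde\Phi(w,\cdot)$ is strictly concave and $\widetilde\Phi(\cdot,v)$ is strictly convex.

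The first inequality in \eqref{VI} forces $K^*\nabla_1\Phi=0$. Since $\nabla_v\widetilde\Phi=\nabla_2\Phi+K^*\nabla_1\Phi$, the conditions \eqref{VI} for $\Phi$ and for $\widetilde\Phi$ are equivalent. The same holds for $\Phi+\ip e\cdot$. Comparing the two solutions by strong monotonicity gives \eqref{stab}. For the last assertion, take $e=-\nabla\Phi(u)$.
\end{proof}

\section{The follower's problem}\label{sec3}
Let $S_1^-$ and $R_{11}^-$ be the follower's blocks of $S^-$ and $R^-$. Consider the CDREs
\begin{equation}\label{REP}
\left\{\begin{aligned}
&\dot P+PA+A^\top P+C^\top PC+Q^--\widehat S^\top\widehat R^{-1}\widehat S+\sum_k\lambda_{jk}P(s,k)=0,\qquad P(T,j)=M^-(j),\\
&\widehat R=R_{11}^-+D_1^\top PD_1,\qquad\widehat S=B_1^\top P+D_1^\top PC+S_1^-.
\end{aligned}\right.
\end{equation}

\begin{proposition}\label{prop-F}
Let (H1)--(H3) hold. Then \eqref{REP} has a unique solution with $\widehat R\gg0$, and for every $(t,j)$:
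\begin{enumerate}
\item $J^\pm(t,0,j;u_1,0)\ge\delta\|u_1\|^2$ for all $u_1$.
\item $\min_{u_1}J^-(t,x,j;u_1,0)=P(t,j)[x]$, and the only minimizer is $u_1=-\widehat R^{-1}\widehat SX$.
\item In the upper game, the follower has a unique best reply $\mathcal K(x,v)$. It is linear, and $\|\mathcal K(x,v)\|\le\kappa(|x|+\|v\|)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Start the chain from $(0,j)$. Use $u_1$ after time $t$ on the event $\{\alpha(t)=j\}$, which has positive probability, and use zero otherwise. The Markov property and (H3) give the first assertion, and the third follows from it.

Solvability of \eqref{REP} under (H3) is due to \cite[Theorem 6.3]{ZLX}. It also follows, for any generator, from Steps 1--3 of the proof of Theorem \ref{thm-RE}, applied to $J^-$ with $m_0=m_1$ and $m_2=0$. Those steps do not use $P$. The second assertion follows by completing the square.
\end{proof}

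\section{The leader's problem}\label{sec4}
\subsection{Propagation of concavity}
Extension by zero does not show that $\widehat J_{t,j}$ inherits concavity from $\widehat J_{0,i}$, because the follower can act before time $t$ against a control announced for later times. The following lemma removes this advantage. We write $\bar B,\bar D,\bar S,\bar R$ for $B,D,S^+,R^+$ with the follower's constrained components deleted.

\begin{lemma}\label{lem-prop}
Let (H1)--(H3) hold, let $L\ge2$, and let $\lambda(s)$ be irreducible for a.e.\ $s$. Suppose that $\widehat J_{0,i}\le-c\|\cdot\|^2$ for one $i$ and some $c\ge0$. Then $\widehat J_{t,j}\le-c\|\cdot\|^2$ for all $t\in(0,T)$ and $j\in\cS$.
\end{lemma}

\begin{proof}
All transition probabilities over intervals of positive length are positive. Indeed, the set of regimes with positive probability grows with time, so it is constant on a short open interval after the starting time. If it were not $\cS$, irreducibility would give a positive flow of probability out of it.

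Fix $(t,j)$ and $v$, and put $w=\mathcal K(0,v)$. Let $y\in\R^n$ be the value at time $t$ of the adjoint process of $J^+(t,0,j;\cdot)$ at $(w,v)$. For the chain started from $(0,i)$ and $0<h<t$, the event
\[
\mathcal A=\{\alpha(t-h)\ne j,\ \alpha(t)=j\}
\]
has positive probability. Let $(w^h,v^h)$ equal zero on $[0,t]$ and $\one_{\mathcal A}(w,v)$ on $(t,T]$. By the Markov property,
\[
J^+(0,0,i;w^h,v^h)=\Pb(\mathcal A)\widehat J_{t,j}(v),\qquad\|v^h\|^2=\Pb(\mathcal A)\|v\|^2.
\]

Let $G^h$ be the gradient of $J^+(0,0,i;\cdot,v^h)$ at $w^h$ with respect to the free components. It vanishes on $(t,T]$, because $w$ is a best reply. On $[0,t]$ the state and the controls vanish, and $Y(t)=\one_{\mathcal A}y$ depends on the chain alone. Let $F(t,s)$ be the fundamental matrix of $A(\cdot,\alpha(\cdot))$. The solution of \eqref{adjoint} on $[0,t]$ then satisfies
\[
Z=0,\qquad Y(s)=\E_s\big[F(t,s)^\top\one_{\mathcal A}y\big].
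\]
Hence $|G^h(s)|\le\kappa|y|\,\Pb(\mathcal A\mid\mathcal F_s)$. This conditional probability has mean $\Pb(\mathcal A)$. It is at most $\Lambda h$ for $s\le t-h$, and at most $1$ otherwise. Thus $\|G^h\|^2\le\kappa h|y|^2\,\Pb(\mathcal A)$. Uniform convexity in the follower's control now gives
\[
-c\,\Pb(\mathcal A)\|v\|^2\ge\widehat J_{0,i}(v^h)\ge J^+(0,0,i;w^h,v^h)-\frac{\|G^h\|^2}{4\delta}\ge\Pb(\mathcal A)\big(\widehat J_{t,j}(v)-\kappa h|y|^2\big).
\]
Divide by $\Pb(\mathcal A)$ and let $h\downarrow0$.
\end{proof}

The CDREs of the upper game are
\begin{equation}\label{REPi}
\left\{\begin{aligned}
&\dot\Pi+\Pi A+A^\top\Pi+C^\top\Pi C+Q^+-\Psi^\top N\Psi+\sum_k\lambda_{jk}\Pi(s,k)=0,\qquad\Pi(T,j)=M^+(j),\\
&N=\bar R+\bar D^\top\Pi\bar D,\qquad\Psi=-N^{-1}(\bar B^\top\Pi+\bar D^\top\Pi C+\bar S).
\end{aligned}\right.
\end{equation}
Split $N$ into blocks along $\R^{m_0}\times\R^{m_2}$, and put $\Sch(N)=N_{22}-N_{21}N_{11}^{-1}N_{12}$. A symmetric, absolutely continuous solution is called \emph{regular} if $N_{11}\gg0$ and $\Sch(N)\ll0$. Conditions on empty blocks are omitted.

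\begin{theorem}\label{thm-RE}
Let (H1)--(H3) hold. The following are equivalent.
\begin{enumerate}
\item[(a)] For some $c>0$, $\widehat J_{t,j}\le-c\|\cdot\|^2$ for all $t\in(0,T)$ and $j\in\cS$.
\item[(b)] The CDREs \eqref{REPi} have a regular solution on $[0,T]$.
\end{enumerate}
In that case the regular solution is unique, (a) extends to $t=0$, and $\Pi(t,j)[x]$ is the value of the upper game. Each of (H4) and (H4$'$) implies (a). If $L\ge2$ and $\lambda(s)$ is irreducible a.e., then (b) is equivalent to (H4$'$).
\end{theorem}

\begin{proof}
\emph{Step 1: verification.} Let $\Pi$ be regular on $[t,T]$. Put $\hat u=u-\Psi X$ and $K=-N_{11}^{-1}N_{12}$. In the upper game, It\^o's formula gives
\begin{equation}\label{squares}
J^+(t,x,j;u)=\Pi(t,j)[x]+\E\int_t^TN[\hat u]\,ds,\qquad N[\hat u]=N_{11}[\hat u_1-K\hat u_2]+\Sch(N)[\hat u_2].
\end{equation}
For any $u_2$, the follower can enforce $\hat u_1=K\hat u_2$ by a bounded linear feedback. If $x=0$, the state equation written in terms of $\hat u$ then shows that $\|u\|$ is bounded by a constant times $\|\hat u_2\|$. Hence (b) implies (a), including $t=0$.

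By \eqref{squares}, the control $u=\Psi X$ is a critical point of the upper game. Lemma \ref{lem-abs}, with the operator $\mathcal K(0,\cdot)$, shows that it is the equilibrium. So the value is $\Pi(t,j)[x]$. Under (a) and for $t>0$, the same lemma bounds the equilibrium by $\kappa|x|$. Therefore $|\Pi(t,j)|\le\kappa$, with $\kappa$ depending only on $c$, $\delta$ and the data.

\emph{Step 2: a short game.} Assume (a), with $c\le\delta$. Suppose that $\Pi$ is regular on $[t,T]$ for some $t\in(0,T]$; this is trivially true for $t=T$. For $0<r<t$, let $J^\sharp$ be the upper criterion on $[r,t]$, started from $(r,0,j)$, with terminal weight $\Pi(t,\cdot)$. Then
\begin{equation}\label{split}
J^+(r,0,j;u)=J^\sharp(u|_{[r,t]})+\E\int_t^TN[\hat u]\,ds.
\end{equation}
Continue a pair $(w,0)$ by $u_2=0$ and $\hat u_1=K\hat u_2$. The last term is then nonpositive, so $J^\sharp(w,0)\ge c\|w\|^2$.

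Next let $w$ minimize $J^\sharp(\cdot,v)$, and continue $(w,v)$ by $\hat u=0$. Both terms of \eqref{split} have zero derivative in the follower's control. By convexity, the continued $w$ is a best reply to the continued $v$. Hence $\min_wJ^\sharp(w,v)\le-c\|v\|^2$.

\emph{Step 3: continuation.} Put $N^t(s,k)=\bar R(s,k)+\bar D(s,k)^\top\Pi(t,k)\bar D(s,k)$. Apply It\^o's formula to $\Pi(t,\alpha(s))[X(s)]$, and use $\E\int_r^t|X|^2ds\le\kappa(t-r)\|u\|^2$. This gives
\[
\Big|J^\sharp(u)-\E\int_r^tN^t[u]\,ds\Big|\le\varepsilon\|u\|^2,\qquad\varepsilon=\kappa\sqrt{t-r}.
\]
Test the two inequalities of Step 2 with constant vectors multiplied by $\one_{\mathcal I}(s)\one_{\{\alpha(s)=j\}}$, for Borel sets $\mathcal I\subset[r,t]$ and $j\in\cS$. The first gives $N^t_{11}\ge(c-\varepsilon)I$ a.e.\ in every regime. If $\varepsilon<c/2$, the second then gives $\Sch(N^t-\varepsilon I)\le-cI$ a.e.

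Hence there is $h_0>0$, independent of $t$, such that
\[
N^t_{11}\ge\tfrac c2I,\qquad\Sch(N^t)\le-\tfrac c2I\qquad\text{a.e.\ on }((t-h_0)^+,t).
\]
These bounds persist with $c/4$ when $\Pi(t,\cdot)$ is replaced by any point of a ball of fixed radius around it. On this ball the vector field of \eqref{REPi} is bounded and Lipschitz, uniformly in $t$. The regular solution therefore extends to the left by a step of fixed length, or to $0$. Finitely many steps give (b). Uniqueness follows from Gronwall's inequality.

\emph{Step 4.} Under (H4), extension by zero as in Proposition \ref{prop-F} gives $\widehat J_{t,j}(v)\le J^+(t,0,j;0,v)\le-\delta\|v\|^2$. Under (H4$'$), use Lemma \ref{lem-prop}. The final assertion now follows from Step 1.
\end{proof}

\subsection{Open-loop solvability}
We return to the game \eqref{state}--\eqref{cost}.

\begin{theorem}\label{thm-open}
Let (H) hold. For every $(t,x,j)$ there is a unique Stackelberg equilibrium $u^*$, and it is subgame perfect. The value function satisfies
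\begin{equation}\label{Vbounds}
P(t,j)\preceq V(t,\cdot,j)\preceq\Pi(t,j),\qquad|V|\le\kappa(1+|x|^2),\qquad|\nabla V|\le\kappa(1+|x|).
\end{equation}
For each $r\in[t,T]$, the state and the adjoint process of $u^*$ satisfy
\begin{align}
Y(r)&=\nabla V(r,X^*(r),\alpha(r))\quad\text{a.s.},\label{decouple}\\
V(t,x,j)&=\E\Big[\int_t^r\ell(s,\alpha,X^*,u^*)\,ds+V(r,X^*(r),\alpha(r))\Big].\label{DP}
\end{align}
Moreover, $V$ is right-continuous in time, so $V$ and $\nabla V$ are Borel.
\end{theorem}

\begin{proof}
By \eqref{sandwich}, Proposition \ref{prop-F} and Theorem \ref{thm-RE}, Lemma \ref{lem-abs} applies to $J$ with $K=\mathcal K(0,\cdot)$, uniformly in $(t,x,j)$. So $u^*$ exists and is unique. By \eqref{stab}, it is Lipschitz in $x$ and satisfies $\|u^*\|\le\kappa(1+|x|)$. This gives the bound on $|V|$.

The quadratic form $(x,u_1)\mapsto J^-(t,x,j;u_1,0)-P(t,j)[x]$ is nonnegative, hence convex. By \eqref{sandwich}, $J-P(t,j)[x]$ is convex in $(x,u_1)$ for every $u_2$. Minimizing over the convex set of admissible $u_1$ preserves convexity in $x$, and so does the supremum over $u_2$.

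Similarly, the quadratic form $(x,v)\mapsto J^+(t,x,j;\mathcal K(x,v),v)-\Pi(t,j)[x]$ is nonpositive. So for every admissible $w$, the map
\[
(x,v)\mapsto J(t,x,j;w+\mathcal K(x,v),v)-\Pi(t,j)[x]
\]
is concave. As $w$ varies, $w+\mathcal K(x,v)$ runs through all admissible controls of the follower. The infimum over $w$ is concave in $(x,v)$, and its maximum over admissible $v$ is concave in $x$. This proves the curvature bounds in \eqref{Vbounds}. Together with the bound on $|V|$, they give the bound on $|\nabla V|$.

Let $(w_x,v_x)$ be the saddle point of $\widetilde J(x;w,v)=J(t,x,j;w+Kv,v)$. Since $v_x$ is Lipschitz in $x$,
\[
V(t,x',j)-V(t,x,j)\le\widetilde J(x';w_x,v_{x'})-\widetilde J(x;w_x,v_{x'})=\ip{Y(t)}{x'-x}+O(|x'-x|^2).
\]
As $V$ is differentiable in $x$, we get $\nabla V(t,x,j)=Y(t)$.

The constraints are pointwise. So \eqref{VI} for $J$ is equivalent to the following condition, for a.e.\ $(s,\omega)$:
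\begin{equation}\label{pointVI}
\ip{\nabla_{u_1}\ell+B_1^\top Y+D_1^\top Z}{w-u_1^*}\ge0\ge\ip{\nabla_{u_2}\ell+B_2^\top Y+D_2^\top Z}{v-u_2^*}
\end{equation}
for all $w\in U_1(\alpha(s))$ and $v\in U_2(\alpha(s))$. Now fix the history up to a time $r<T$. By the Markov property, for almost every history the continued processes are square integrable and solve \eqref{state}, \eqref{adjoint} and \eqref{pointVI} for the initial triple $(r,X^*(r),\alpha(r))$. Lemma \ref{lem-abs} applies to that triple too, so the continuation is its equilibrium. This proves subgame perfection, \eqref{decouple} and \eqref{DP}. The case $r=T$ of these identities is immediate.

Finally, \eqref{Vbounds} gives $\E|V(r,X^*(r),\alpha(r))-V(r,x,j)|\to0$ as $r\downarrow t$. Right-continuity follows from \eqref{DP}.
\end{proof}

\subsection{Construction of the feedback law}
When the diffusion is controlled, the usual feedback formula contains $\nabla^2V$. This Hessian exists only almost everywhere, and a degenerate state process may stay in the exceptional set. We therefore use second differences in the direction of the noise.

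Given $(s,x,j)$, a vector $p\in\R^n$ and a function $\gamma$ on $\R^n$, consider the \emph{static game} on $U_1(j)\times U_2(j)$ with criterion
\begin{equation}\label{static}
\mathfrak h(u)=\ell(s,j,x,u)+\ip p{Ax+Bu+b}+\gamma(Cx+Du+\sigma).
\end{equation}
Recall that $\widehat R\gg0$ and that $N[(Kv,v)]=\Sch(N)[v]$ for $K=-N_{11}^{-1}N_{12}$. So there is $\varepsilon_0>0$ with the following property. For $s$ outside a fixed null set, Lemma \ref{lem-abs} applies to \eqref{static}, with this $K$ and with uniform constants, whenever
\begin{equation}\label{gammaclass}
P(s,j)-\varepsilon_0I\preceq\gamma\preceq\Pi(s,j)+\varepsilon_0I.
\end{equation}

Let $\xi$ be a standard normal variable. For $0<h\le T-s$, define
\[
\gamma_h(s,x,j;a)=\frac1h\,\E\big[V(s+h,x+\sqrt h\,\xi a,j)-V(s+h,x,j)\big],\qquad a\in\R^n.
\]
By \eqref{Vbounds}, $P(s+h,j)\preceq\gamma_h\preceq\Pi(s+h,j)$ as a function of $a$. Also $\nabla_a\gamma_h=0$ at $a=0$. Since $P$ and $\Pi$ are Lipschitz, \eqref{gammaclass} holds for small $h$. Let $\Theta_h(s,x,j)$ be the equilibrium of \eqref{static} with $p=\nabla V(s,x,j)$ and $\gamma=\gamma_h(s,x,j;\cdot)$. It is Borel, being the limit of the iteration in Lemma \ref{lem-abs}. The last assertion of that lemma gives $|\Theta_h|\le\kappa(1+|x|)$. Put
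\begin{equation}\label{Theta}
\Theta(s,x,j)=\lim_{q\to\infty}\Theta_{1/q}(s,x,j),\qquad q\in\mathbb N,
\end{equation}
where the limit exists. Elsewhere, let $\Theta(s,x,j)$ be a fixed point of $U_1(j)\times U_2(j)$.

\begin{theorem}\label{thm-fb}
Let (H) hold. For every initial triple and a.e.\ $(s,\omega)$, the limit \eqref{Theta} exists at $(s,X^*(s),\alpha(s))$, and
\[
u^*(s)=\Theta(s,X^*(s),\alpha(s)).
\]
In particular, $|u^*(s)|\le\kappa(1+|X^*(s)|)$ a.e.
\end{theorem}

\begin{proof}
Throughout, $h=1/q\to0$. For $f\in L^2_{\mathbb F}$, set
\[
\omega_h(f)(s)=\Big(\E_s\Big[\Big(\frac1h\int_s^{s+h}|f(r)-f(s)|^2dr\Big)^{3/4}\Big]\Big)^{2/3}.
\]
The inner average tends to zero for a.e.\ $(s,\omega)$, by Lebesgue's differentiation theorem. It is bounded by a constant times the sum of $|f(s)|^2$ and the Hardy--Littlewood maximal function of $|f|^2$. By the weak $(1,1)$ inequality, this bound raised to the power $3/4$ is integrable on $[t,T]\times\Omega$. Conditional dominated convergence shows that $\omega_h(f)(s)\to0$ a.s., for a.e.\ $s$.

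Put $a=CX^*+Du^*+\sigma$ and $\Delta W=W(s+h)-W(s)$. Any $\beta\in L^2_{\mathbb F}$ satisfies
\[
\frac1h\,\E_s\Big[|\Delta W|\int_s^{s+h}|\beta|\,dr\Big]\le\Big(\E_s\int_s^{s+h}|\beta|^2dr\Big)^{1/2}\to0\quad\text{a.s.}
\]
We apply this to the drifts of $Y$ and $X^*$. The jump martingale in \eqref{adjoint} is orthogonal to $W$, so
\begin{equation}\label{lim1}
\Big|\frac1h\,\E_s[\Delta W\,Y(s+h)]-Z(s)\Big|\le\omega_h(Z)(s)+o(1).
\end{equation}
H\"older's inequality with exponents $3$ and $3/2$, followed by the Burkholder--Davis--Gundy inequality, gives
\begin{equation}\label{lim2}
\frac1h\,\E_s\big[|\Delta W|\,|X^*(s+h)-X^*(s)-a(s)\Delta W|\big]\le\kappa\,\omega_h(a)(s)+o(1).
\end{equation}
Use \eqref{decouple} at time $s+h$, the Lipschitz property of $\nabla V$, \eqref{lim2}, and the independence of $W$ and $\alpha$. For a.e.\ $s$ we obtain, almost surely,
\begin{align*}
\frac1h\,\E_s[\Delta W\,Y(s+h)]
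&=\frac1h\,\E_s\big[\Delta W\,\nabla V(s+h,X^*(s)+a(s)\Delta W,\alpha(s+h))\big]+o(1)\\
&=\sum_k\Pb(\alpha(s+h)=k\mid\mathcal F_s)\,\nabla_a\gamma_h(s,X^*(s),k;a(s))+o(1).
\end{align*}
Here $|\nabla_a\gamma_h|\le\kappa|a(s)|$, and the probability of a change of regime is at most $\Lambda h$. With \eqref{lim1}, this yields
\[
e_h(s):=D^\top\big(Z(s)-\nabla_a\gamma_h(s,X^*(s),\alpha(s);a(s))\big)\to0.
\]
By \eqref{decouple} and \eqref{pointVI}, $u^*(s)$ satisfies \eqref{VI} for the static game that defines $\Theta_h(s,X^*(s),\alpha(s))$, with error $e_h(s)$. The theorem follows from \eqref{stab}.
\end{proof}

\begin{remark}
The law $\Theta$ does not depend on the initial triple. If $D=0$, it is Lipschitz in $x$ for a.e.\ $s$, by \eqref{stab}, so the closed-loop equation has a unique solution. In general, Theorem \ref{thm-fb} is a representation of the equilibrium. We do not claim that $X^*$ is the only solution of the closed-loop equation.
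\end{remark}

\section{The solvability of the Isaacs and Riccati equations}\label{sec5}
\subsection{The Isaacs equations}
The role of the Riccati equations is now played by the system
\begin{equation}\label{Isaacs}
\left\{\begin{aligned}
&\partial_tV+\max_{u_2\in U_2(j)}\min_{u_1\in U_1(j)}\Big\{\ell+\ip{\nabla V}{Ax+Bu+b}+\tfrac12\nabla^2V[Cx+Du+\sigma]\Big\}+\sum_k\lambda_{jk}V(t,x,k)=0,\\
&V(T,x,j)=g(j,x).
\end{aligned}\right.
\end{equation}
Let $\mathcal V$ be the class of functions $V$ such that $P(t,j)\preceq V(t,\cdot,j)\preceq\Pi(t,j)$ and, for some $\kappa$,
\begin{equation}\label{Lipt}
|V(t,x,j)-V(r,x,j)|\le\kappa(1+|x|^2)|t-r|.
\end{equation}
For such functions, the weak derivatives $\partial_tV$ and $\nabla^2V$ are locally bounded. The max-min in \eqref{Isaacs} is then a static game that satisfies \eqref{gammaclass} almost everywhere. We can now state the main result.

\begin{theorem}\label{thm-main}
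Let (H1)--(H3) hold, together with (H4) or (H4$'$).
\begin{enumerate}
\item The value function is the unique element of $\mathcal V$ that has terminal value $g$ and satisfies \eqref{Isaacs} almost everywhere.
\item For every $(t,x,j)$, the game has a unique Stackelberg equilibrium. It is subgame perfect, and $u^*(s)=\Theta(s,X^*(s),\alpha(s))$ a.e., with $\Theta$ given by \eqref{Theta}.
\item For a.e.\ $(t,x)$, $\Theta(t,x,j)$ is the max-min point in \eqref{Isaacs}.
\end{enumerate}
\end{theorem}

\begin{proof}
The second assertion is contained in Theorems \ref{thm-open} and \ref{thm-fb}.

\emph{Step 1: $V\in\mathcal V$.} Put $\Delta X=X^*(t+h)-x$. The linear growth bound on $u^*$ gives, for every $q\ge2$,
\begin{equation}\label{moments}
\E\sup_{t\le s\le t+h}|X^*(s)-x|^q\le\kappa_q\,h^{q/2}(1+|x|)^q,\qquad|\E\Delta X|\le\kappa h(1+|x|).
\end{equation}
Use \eqref{DP} with $r=t+h$. The running cost is at most $\kappa h(1+|x|^2)$ in absolute value. The same bound holds for the effect of replacing $\alpha(r)$ by $j$, because $\Pb(\alpha(r)\ne j)\le\Lambda h$. By \eqref{Vbounds},
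\[
|\E V(r,x+\Delta X,j)-V(r,x,j)|\le|\nabla V(r,x,j)|\,|\E\Delta X|+\kappa\,\E|\Delta X|^2.
\]
This proves \eqref{Lipt}.

\emph{Step 2: choice of the point.} Almost every $(t,x)$ is a Lebesgue point of $(\partial_tV,\nabla^2V)$ with respect to parabolic cylinders, in every regime. At such a point,
\begin{equation}\label{expand}
\begin{aligned}
V(t+h,x+y,k)&=V+h\,\partial_tV+\ip{\nabla V}y+\tfrac12\nabla^2V[y]+o(h+|y|^2),\\
\nabla V(t+h,x+y,k)&=\nabla V+\nabla^2V\,y+o(\sqrt h+|y|),
\end{aligned}
\end{equation}
where the right-hand sides are evaluated at $(t,x,k)$. To see this, consider the functions
\[
(h,y)\mapsto\rho^{-2}\big(V(t+\rho^2h,x+\rho y,k)-V-\rho\ip{\nabla V}y\big).
\]
By \eqref{Vbounds} and \eqref{Lipt}, they and their $y$-gradients are precompact for locally uniform convergence. Every limit as $\rho\downarrow0$ has constant time derivative $\partial_tV$ and constant Hessian $\nabla^2V$, and vanishes with its gradient at the origin. This determines the limit and gives \eqref{expand}.

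We also require $t$ to be a Lebesgue point of $A,B,C,D,b,\sigma,\lambda$, and of $s\mapsto\ell(s,j,\cdot)$ in the $C^1$ norm on each ball. Finally, $t$ should lie outside the null set that precedes \eqref{gammaclass}. These requirements exclude only a null set of times.

Fix $j$, and put $p=\nabla V(t,x,j)$ and $H=\nabla^2V(t,x,j)$. Let $\bar u$ be the equilibrium of \eqref{static} at $(t,x,j)$ with $\gamma=\frac12H[\cdot]$. By \eqref{expand} and dominated convergence, $\nabla_a\gamma_h(t,x,j;a)\to Ha$ for every $a$. So \eqref{stab} gives $\Theta(t,x,j)=\bar u$, which is the third assertion.

\emph{Step 3: the equation.} Consider the equilibrium for $(t,x,j)$, with $a=CX^*+Du^*+\sigma$. Set
\[
\Upsilon(s)=Y(s)-\nabla V(t,x,\alpha(s))-H(X^*(s)-x).
\]
Then $\Upsilon(t)=0$. By \eqref{decouple}, \eqref{moments} and \eqref{expand}, $\Upsilon(t+h)/\sqrt h$ tends to zero in probability and is bounded in $L^4$. Thus $\E|\Upsilon(t+h)|^2=o(h)$. The drift of $\Upsilon$ lies in $L^2_{\mathbb F}$, so its integral over $[t,t+h]$ also has second moment $o(h)$. The Brownian integrand of $\Upsilon$ is $Z-Ha$. Since the Brownian and jump martingales are orthogonal,
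\[
\E\int_t^{t+h}|Z-Ha|^2ds=o(h).
\]
On $\{\alpha(s)=j\}$, condition \eqref{pointVI} says that $u^*(s)$ satisfies \eqref{VI} for the game that defines $\bar u$, with error
\begin{align*}
e(s)={}&\nabla_u\ell(s,j,X^*,u^*)-\nabla_u\ell(t,j,x,u^*)+B(s,j)^\top Y-B(t,j)^\top p\\
&+D(s,j)^\top Z-D(t,j)^\top H\big(C(t,j)x+D(t,j)u^*+\sigma(t,j)\big).
\end{align*}
We have $\E|Y(s)-p|^2\to0$ as $s\downarrow t$, and all moments of $(X^*,u^*)$ are bounded. The estimate on $Z-Ha$ and the choice of $t$ therefore give $\E\int_t^{t+h}\one_{\{\alpha=j\}}|e|^2ds=o(h)$. The event $\{\alpha(s)\ne j\}$ has probability at most $\Lambda h$. Hence \eqref{stab} yields
\[
\E\int_t^{t+h}|u^*-\bar u|^2ds=o(h).
\]
Put $\bar\beta=Ax+B\bar u+b$ and $\bar a=Cx+D\bar u+\sigma$, with coefficients at $(t,j)$. Up to errors $o(h)$,
\[
\E\Delta X=h\bar\beta,\qquad\E[\Delta X\Delta X^\top]=h\bar a\bar a^\top,\qquad\E\int_t^{t+h}\ell\,ds=h\,\ell(t,j,x,\bar u).
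\]
By H\"older's inequality, $\E[\one_{\{\alpha(t+h)\ne j\}}(|\Delta X|+|\Delta X|^2)]=O(h^{5/4})$. Consequently
\[
\E\big[V(t+h,x+\Delta X,\alpha(t+h))-V(t+h,x+\Delta X,j)\big]=h\sum_k\lambda_{jk}(t)V(t,x,k)+o(h).
\]
Insert these relations and \eqref{expand} into \eqref{DP}. The remainder in \eqref{expand}, divided by $h$, is uniformly integrable by \eqref{Vbounds}, \eqref{Lipt} and \eqref{moments}. Dividing by $h$ and letting $h\downarrow0$ gives \eqref{Isaacs} at $(t,x,j)$.

\emph{Step 4: uniqueness.} We use the Aleksandrov--Krylov maximum principle \cite[Chapter VII]{Lieb} in the following form. Let $\mathcal L$ be a uniformly parabolic operator on a bounded cylinder, with bounded measurable coefficients and a nonpositive zero-order coefficient. Let $y$ be continuous on the closed cylinder, with bounded weak derivatives $\partial_ty$, $\nabla y$ and $\nabla^2y$. If $\mathcal Ly\ge0$ a.e.\ and $y\le0$ on the parabolic boundary, then $y\le0$.

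Let $V,V'\in\mathcal V$ be two solutions. Both satisfy the growth bounds in \eqref{Vbounds}. At each point, let $u_2$ be the maximizer in \eqref{Isaacs} for $V$, and let $u_1$ be the best reply to $u_2$ in the static game for $V'$. These choices are measurable and of linear growth in $x$. So are the corresponding drift $\beta$ and diffusion $a$. The function $z=V-V'$ satisfies
\[
\partial_tz+\ip\beta{\nabla z}+\tfrac12\nabla^2z[a]+\sum_k\lambda_{jk}z(t,x,k)\ge0\quad\text{a.e.}
\]
For $\varepsilon\in(0,1]$, put
\[
\mathcal L_\varepsilon=\partial_t+\beta\cdot\nabla+\tfrac12\operatorname{tr}\big((aa^\top+\varepsilon I)\nabla^2\big),\qquad z^\varepsilon=z-\varepsilon e^{\mu(T-t)}(1+|x|^2)^2.
\]
Since $\nabla^2z$ is bounded, we can choose $\mu$, independent of $\varepsilon$, so that $\mathcal L_\varepsilon z^\varepsilon+\sum_k\lambda_{jk}z^\varepsilon(\cdot,k)\ge0$ a.e. Moreover, $z^\varepsilon<0$ at $t=T$ and for large $|x|$. Let $\phi(t)=\max_k\sup_xz^\varepsilon(t,x,k)^+$. For each $j$, the function
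\[
y=z^\varepsilon(\cdot,j)-\Lambda\int_t^T\phi(s)\,ds
\]
satisfies $(\mathcal L_\varepsilon+\lambda_{jj})y\ge0$. The maximum principle on a large cylinder, with time reversed, gives $y\le0$. Hence $\phi(t)\le\Lambda\int_t^T\phi\,ds$, and so $\phi=0$. Letting $\varepsilon\downarrow0$ gives $V\le V'$. By symmetry, $V=V'$.
\end{proof}

\subsection{The linear-quadratic case}
We now take the setting of \cite{WLXZ}. There are no constraints, $m_0=m_1$, and
\[
\ell=Q[x]+R_1[u_1]+R_2[u_2],\qquad g=M[x]+2\ip mx.
\]
We choose $\mathbf Q^\pm=\operatorname{diag}(Q,R_1,R_2)$ and $M^\pm=M$. Here $b,\sigma\in L^2_{\mathbb F}$ and $m\in L^2(\mathcal F_T)$ may be random, which does not affect $J^\pm$, $P$ or $\Pi$.

We first recall the coefficients of \cite[Sections 3--4]{WLXZ}. For a symmetric matrix $H$, let
\[
\mathfrak q_H(x,u)=\ell(x,u)+2\ip{Hx}{Ax+Bu}+H[Cx+Du].
\]
With $w=u_1+\widehat R^{-1}(\widehat Sx+D_1^\top PD_2u_2)$, the matrices $\widehat A,\widehat C,\widehat H,S_2,T_{22}$ and $T_{12}=T_{21}^\top$ are determined by
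\begin{gather*}
Ax+Bu=-\widehat A^\top x+B_1w-S_2^\top u_2,\qquad Cx+Du=-\widehat C^\top x+D_1w-T_{12}u_2,\\
\mathfrak q_P(x,u)=-\Big(\dot P+\sum_k\lambda_{jk}P(s,k)\Big)[x]+\widehat R[w]-T_{22}[u_2]-2\ip{\widehat Hu_2}x.
\end{gather*}
Further, put
\begin{gather*}
G=B_1\widehat R^{-1}B_1^\top,\qquad S_1=D_1\widehat R^{-1}B_1^\top,\qquad\widetilde T_{11}=D_1\widehat R^{-1}D_1^\top-T_{12}T_{22}^{-1}T_{21},\\
\mathcal T=I+\Sigma\widetilde T_{11},\qquad\mathcal H=\widehat H+\Sigma S_2^\top,\qquad\mathcal F=\widehat C+\Sigma S_1^\top-\mathcal HT_{22}^{-1}T_{21}.
\end{gather*}
The leader's CDREs \cite[(45)]{WLXZ} consist of the terminal condition $\Sigma(T,\cdot)=0$ and
\begin{equation}\label{RESigma}
\dot\Sigma+\sum_k\lambda_{jk}\Sigma(s,k)=\widehat A\Sigma+\Sigma\widehat A^\top+\Sigma G\Sigma-\mathcal F\mathcal T^{-1}\Sigma\mathcal F^\top-\mathcal HT_{22}^{-1}\mathcal H^\top.
\end{equation}
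The system \cite[(60)]{WLXZ} is \eqref{RESigma} rewritten for $\mathcal P_\mu=\Sigma^{-1}$, with terminal value $\mathcal P_\mu(T,\cdot)=\mu I$. The third assertion below is the conjecture of \cite[Section 5]{WLXZ}.

\begin{theorem}\label{thm-LQ}
In this setting, assume (H3) and one of (H4), (H4$'$).
\begin{enumerate}
\item $T_{22}\gg0$, and $\Sigma=\Pi-P\ge0$ is the unique solution of \eqref{RESigma} with $\Sigma(T,\cdot)=0$ and $\mathcal T^{-1}$ bounded.
\item Let $(\eta,\zeta,\nu)$ solve
\[
d\eta=-\big[(A+B\Psi)^\top\eta+(C+D\Psi)^\top(\zeta+\Pi\sigma)+\Pi b\big]ds+\zeta\,dW+\nu\cdot d\widetilde N,\qquad\eta(T)=m,
\]
and put $\varrho=B^\top\eta+D^\top(\zeta+\Pi\sigma)$. For every $(x,i)$, the unique Stackelberg equilibrium is $u^*=\Psi X^*-N^{-1}\varrho$, and
\[
V(0,x,i)=\Pi(0,i)[x]+2\ip{\eta(0)}x+\E\int_0^T\big(\Pi[\sigma]+2\ip\eta b+2\ip\zeta\sigma-N^{-1}[\varrho]\big)ds.
\]
\item For all large $\mu$, the system \cite[(60)]{WLXZ} has a unique positive definite solution with $\mathcal P_\mu+\widetilde T_{11}\gg0$. This solution is nondecreasing in $\mu$.
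\end{enumerate}
\end{theorem}

\begin{proof}
1. The leader may choose $u_2=0$, so $\Pi\ge P$. Since the Schur complement is monotone,
\[
-T_{22}=\Sch(R^++D^\top PD)\le\Sch(N)\ll0.
\]
Put $N_0=\operatorname{diag}(\widehat R,-T_{22})$ and $\widetilde D=(D_1,-T_{12})$, so that $\widetilde T_{11}=\widetilde DN_0^{-1}\widetilde D^\top$. The matrix $N$ is congruent to $N_0+\widetilde D^\top\Sigma\widetilde D$ through a matrix of determinant one. Hence $\det N=\det N_0\det\mathcal T$, and $\mathcal T^{-1}$ is bounded.

Equation \eqref{REPi} says that $-(\dot\Pi+\sum_k\lambda_{jk}\Pi(s,k))[x]$ is the critical value of $\mathfrak q_\Pi(x,\cdot)$. We have
\[
\mathfrak q_\Pi=\mathfrak q_P+2\ip{\Sigma x}{Ax+Bu}+\Sigma[Cx+Du].
\]
With $z=\Sigma(Cx+Du)$, the critical point satisfies
\[
\widehat Rw=-B_1^\top\Sigma x-D_1^\top z,\qquad T_{22}u_2=-\mathcal H^\top x-T_{21}z.
\]
These relations give $Cx+Du=-\mathcal F^\top x-\widetilde T_{11}z$, so $z=-\mathcal T^{-1}\Sigma\mathcal F^\top x$. Differentiating the critical value in $x$ gives
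\begin{align*}
\Big(\dot\Sigma+\sum_k\lambda_{jk}\Sigma(s,k)\Big)x&=\widehat Hu_2+\widehat A\Sigma x+\widehat Cz-\Sigma(Ax+Bu)\\
&=(\widehat A\Sigma+\Sigma\widehat A^\top+\Sigma G\Sigma)x+\mathcal Fz-\mathcal HT_{22}^{-1}\mathcal H^\top x.
\end{align*}
This is \eqref{RESigma}. Uniqueness follows from Gronwall's inequality.

2. Apply It\^o's formula to $\Pi[X]+2\ip\eta X$. It shows that $J(0,x,i;u)$ equals the stated value plus $\E\int_0^TN[u-\Psi X+N^{-1}\varrho]\,ds$. So $u^*$ is a critical point of $J$. The quadratic part of $J$ is $J^+$, and hence Lemma \ref{lem-abs} applies and identifies $u^*$ as the unique equilibrium.

3. Replacing $M$ by $M+\mu^{-1}I$ adds to $J^+(t,0,j;u)$ a term between $0$ and $\kappa\|u\|^2/\mu$. So (H3) and, for large $\mu$, condition (a) of Theorem \ref{thm-RE} persist. Let $\Pi_\mu$ be the resulting regular solution. It represents the value, so it is nonincreasing in $\mu$. The computation in part 1 shows that $\Sigma_\mu=\Pi_\mu-P$ solves \eqref{RESigma}, with terminal value $\mu^{-1}I$ and with $\mathcal T^{-1}$ bounded. For $t<T$ and $x\ne0$,
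\[
\Pi_\mu(t,j)[x]\ge\min_{u_1}\big\{J^+(t,x,j;u_1,0)+\mu^{-1}\E|X(T)|^2\big\}>P(t,j)[x].
\]
Indeed, equality on the right would force $u_1=-\widehat R^{-1}\widehat SX$ and $X(T)=0$. This is impossible, because a linear equation with continuous paths has an invertible fundamental matrix. Thus $\mathcal P_\mu=\Sigma_\mu^{-1}$ is a positive definite solution, and it is nondecreasing in $\mu$.

Finally, consider the symmetric matrix
\[
\begin{pmatrix}N_0&\widetilde D^\top\\ \widetilde D&-\mathcal P_\mu\end{pmatrix}.
\]
Eliminating the lower block leaves $N_0+\widetilde D^\top\Sigma_\mu\widetilde D$, which has $m_2$ negative eigenvalues because $\Pi_\mu$ is regular. So the full matrix has $n+m_2$ negative eigenvalues. Eliminating $N_0$, which has $m_2$ negative eigenvalues, leaves $-(\mathcal P_\mu+\widetilde T_{11})$. Hence $\mathcal P_\mu+\widetilde T_{11}>0$. Its inverse $\mathcal T^{-1}\Sigma_\mu$ is bounded, so $\mathcal P_\mu+\widetilde T_{11}\gg0$. Uniqueness again follows from Gronwall's inequality.
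\end{proof}

\section{Examples}\label{sec6}
The first example gives a class of games to which Theorem \ref{thm-main} applies on every horizon. It also shows that the curvature bounds in \eqref{Vbounds} are attained.

\begin{example}
Let the chain be as in (H4$'$), let (H1) hold, and let $m_0=m_1$. Suppose that $B_2=B_1O$ and $D_2=D_1O$, where $O(s,j)$ is Borel with operator norm at most $\rho<1$. Take $\ell=f(j,x)+|u_1|^2-|u_2|^2$, where $f$ and $g$ are convex in $x$ with Lipschitz gradients. The closed convex sets $U_2(j)$ are arbitrary. Choose $Q^-=M^-=0$, $S^\pm=0$ and $R^\pm=\operatorname{diag}(I,-I)$, with $Q^+$ and $M^+$ large. Then (H2) and (H3) hold. The reply $w=-Ov$ keeps the state of the upper game at zero, so $\widehat J_{0,i}(v)\le-(1-\rho^2)\|v\|^2$. Thus (H4$'$) holds for every $T$.

For an explicit case, take $n=m_1=m_2=1$, $L=2$, $T>1$, $U_2=[0,\infty)$, $f=0$, $g=x^2$, and
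\[
dX=\big(\sqrt{1+\alpha(s)^2}\,u_1+\alpha(s)u_2\big)ds.
\]
Then $\Pi(t,j)=(1+T-t)^{-1}$ and $0\le P\le\Pi$. The function
\[
V(t,x,j)=\frac{(x^+)^2}{1+T-t}+P(t,j)(x^-)^2
\]
belongs to $\mathcal V$ and solves \eqref{Isaacs}, so it is the value function. The leader's feedback is $jx^+/(1+T-t)$. Since $P\ne\Pi$, the value is not twice continuously differentiable in $x$. Constant controls $u_2\to\infty$ show that $\sup_{u_2}J(0,x,i;u_1,u_2)=\infty$ for every $u_1$. Hence (H4) fails, and the game has no open-loop saddle point.
\end{example}

The second example shows that the condition on the chain cannot be dropped from (H4$'$).

\begin{example}\label{ex2}
Let $T=2$, $L=2$, $\lambda_{12}=1$ and $\lambda_{21}=\varepsilon\ge0$. There are no constraints. Put $u_1=(w_1,w_2)$, $u_2=v$ and $\chi(s)=e^{1-s/2}$, and consider
\begin{gather*}
dX=\chi(s)\Big[\big(\one_{[0,1]}w_1+\sqrt{3/2}\,\one_{(1,2]}v\big)ds+w_2\,dW\Big],\\
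J=\E\Big[\one_{\{\alpha(2)=1\}}X(2)^2+\int_t^2(|u_1|^2-v^2)\,ds\Big].
\end{gather*}
Assumption (H3) holds with $\delta=1$.

Start from $(t,x,j)=(1,0,1)$, and let $v=1/\chi$ until the first jump and $v=0$ afterwards. Then $\|v\|^2=e^{-1}$. With probability $e^{-1}$ there is no jump. Conditionally on this event, $X(2)$ has mean $\sqrt{3/2}$, whatever the follower does. Hence
\begin{equation}\label{bad}
\widehat J_{1,1}(v)\ge\tfrac12e^{-1}>0\qquad\text{for every }\varepsilon\ge0.
\end{equation}
Scaling $v$ gives $V(1,x,1)=+\infty$ for all $x$.

Now let $\varepsilon=0$ and start from $(0,0,1)$. Before the jump, $\chi v$ coincides with a process $\tilde v$ adapted to $W$. Write
\[
\xi=\sqrt{3/2}\int_1^2\tilde v\,ds=\E\xi+\int_0^2z\,dW.
\]
Let the follower use $\chi w_1=-\frac12\E\xi\,\one_{[0,1]}$ and $\chi w_2=-\frac12z$ before the jump, and zero afterwards. Then $X(2)=\xi/2$ if there is no jump. The terminal cost and the running cost before the jump add up to
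\[
e^{-2}\Big(\tfrac12\E\xi^2-\|\tilde v\|^2\Big)\le-\tfrac14e^{-2}\|\tilde v\|^2.
\]
The part of $\|v\|^2$ before the jump equals $e^{-2}\|\tilde v\|^2$, and the rest enters $J$ with coefficient $-1$. So $\widehat J_{0,1}(v)\le-\frac14\|v\|^2$. Clearly $\widehat J_{0,2}(v)=-\|v\|^2$.

For $\varepsilon=0$, Lemma \ref{lem-abs} therefore gives a unique equilibrium from time $0$ in both regimes. By \eqref{bad}, the equilibrium from regime $1$ is not subgame perfect. The CDREs \eqref{REPi} have no solution on $[0,2]$, since near $T$ they give
\[
\Pi(s,2)=0,\qquad\Pi(s,1)=\frac{2e^{s-2}}{3s-4},
\]
which blows up at $s=4/3$. For every $\varepsilon>0$, on the other hand, the chain is irreducible. Lemma \ref{lem-prop} with $c=0$ and \eqref{bad} then show that $\widehat J_{0,i}$ takes a positive value for each $i$. Thus any positive return rate, however small, makes $V(0,x,i)=+\infty$ for all $(x,i)$.
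\end{example}

\end{document}
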